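\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\ltZ}{\ell^2(\Z)}
\newcommand{\cF}{\mathcal F}
\newcommand{\sk}{\sqrt{\kappa}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\gR}{\gamma_m^{(R)}}
\newcommand{\gper}{\gamma_m^{\mathrm{per}}}

\begin{document}

\title{Worst-case error bounds for finite sections of shift-invariant
frames with finitely supported windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a frame for $\ltZ$ with bounds $A<B$ that consists of the shifts, by
multiples of $a$, of finitely many windows supported in a common interval of
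length $L>a$. Strohmer proved that the finite section method approximates the
canonical dual windows at an exponential rate. When $a$ divides $L$, or
$L\le 2a$, we determine the worst-case error up to absolute constants for every
size of the section. For all $L$ we find the optimal exponential factor and, up
to absolute constants, the best asymptotic constant in front of it. For fixed
$a$ this constant has order $(AB)^{-1/4}$, which is smaller by the factor
$(B/A)^{1/4}$ than the constant obtained from polynomial approximation. The gain
comes from an estimate in the energy norm that does not involve the frame
bounds. The lower bounds apply to every approximation supported in the section.
We prove corresponding estimates for the canonical tight windows, and for the
periodic model when $a$ divides the period.
\end{abstract}

\noindent Key words: Shift-invariant frames, FIR filter banks, finite section
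method, block Laurent operators, condition number, worst-case error.

\section{Introduction}

Let $a$ be a positive integer and let $g_0,\dots,g_{M-1}\in\ltZ$. The
shift-invariant system, or filter bank, with these windows consists of the
sequences
\[
g_{m,j}(l)=g_m(l-ja),\qquad j,l\in\Z,\quad m=0,\dots,M-1 .
\]
It is a frame with bounds $0<A<B$ if its frame operator
$Sx=\sum_{m,j}\langle x,g_{m,j}\rangle g_{m,j}$ satisfies
$A\,\Id\le S\le B\,\Id$. We do not require the bounds to be optimal. The
canonical dual frame consists of the shifts $\gamma_{m,j}$ of the windows
$\gamma_m=S^{-1}g_m$. These are usually not finitely supported, even if the
$g_m$ are, and so one computes them from a finite section of $S$ or from a
periodic model. Throughout we put
\[
\kappa=\frac BA,\qquad q=e^{-\theta}=\frac{\sk-1}{\sk+1}.
\]

Strohmer~\cite[Theorem 3.5(ii)]{Str99} gave an explicit bound for the error of
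this computation. If the windows have norm one and are supported in $[-s,s]$,
then the error of the section to $[-N,N]$, $N>2s$, is at most
\begin{equation}\label{old}
\frac{\sqrt2}{A}\max\{2\kappa,(1+\sk)^2\}\,
\frac{\lambda^N}{(\lambda^s-\lambda^{s+1})^{3}},\qquad \lambda=q^{1/(2s)} .
\end{equation}
For large $\kappa$ the factor in front of $\lambda^N$ has order
$A^{-1}s^3\kappa^{5/2}$. The proof rests on the theorem of Demko, Moss and
Smith~\cite{DMS84} on inverses of band matrices. Later work on finite sections
treats Toeplitz matrices, localized frames and Banach algebras of matrices with
off-diagonal decay~\cite{Str02,CS05,GRS10}. For band matrices the best general
constant known to us has order $A^{-1/2}$. It follows from the classical
Chebyshev estimate for Krylov subspace methods~\cite{Saa03}, and Shin and
Anitescu~\cite{SA24} obtain the same order for banded approximations of
pseudoinverses. These estimates for band matrices make no use of
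shift-invariance.

In this paper we show that shift-invariance lowers the constant further, and we
find by how much. Suppose that the windows are supported in an interval of
length $L=(r+1)a$, $r\ge1$, and that the section extends this interval by $R$
points on each side. Put $n=\lfloor R/(ra)\rfloor+1$. Then the largest possible
$\ell^2$-error of a dual window lies between $1/8$ and $8$ times
\begin{equation}\label{new}
\frac{q^n}{\sqrt A}\,\min\Bigl\{1,\sqrt{\frac{a}{\min\{n,\sk\}}}\Bigr\}.
\end{equation}
Thus, for fixed $a,L,B$ and long sections, the constant grows like
$\kappa^{1/4}$. It grows like $\kappa^{7/2}$ in~\eqref{old} and like
$\kappa^{1/2}$ in the Chebyshev estimate. Theorem~\ref{main} covers all lengths
$L>a$. It gives the worst-case error up to absolute constants for every $R$ if
$a\mid L$ or $L\le2a$, and the asymptotic constant as $R\to\infty$, again up to
absolute constants, for every $L$. For the remaining lengths and finite $R$ our
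upper and lower bounds may differ by a factor of order at most $\sqrt a$. Apart
from Theorem~\ref{average}, our results concern finitely supported windows; we
do not improve the known rates for windows of exponential decay, or of polynomial
decay with exponent greater than one.

The upper bound combines two ideas. First, a dimension count, averaged over the
shifts of the section, gives an error of order $n^{-1/2}$ in the energy norm,
however ill-conditioned the frame is. For a single undecimated filter, the idea
of summing least-squares errors over all delays goes back to Claerbout and
Robinson~\cite{CR64}. A related averaging underlies the Nikolskii inequality of
Borwein and Erd\'elyi~\cite{BE06} for shift-invariant spaces. Second, we start
the Chebyshev iteration from the solution of a section of length about $L\sk$
rather than from zero. Up to that length the factor $q^n$ has hardly decreased,
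so the two gains multiply.

We write $\|\cdot\|$ for the $\ell^2$-norm and the operator norm, $\delta_l$ for
the unit vector at $l$, and $T_k$ for the Chebyshev polynomial of degree $k$.
Intervals of indices are intervals in $\Z$. We often use the relations
\begin{equation}\label{hyp}
\cosh\theta=\frac{B+A}{B-A},\quad \sinh\theta=\frac{2\sqrt{AB}}{B-A},\quad
\tanh\frac\theta2=\frac1{\sk},\quad 1-q^2\le\frac4{\sk}.
\end{equation}

\section{Finite sections and the energy norm}

Fix $L\ge a$ and let $I=[0,L-1]$. For an integer $R\ge0$ let $P_R$ be the
orthogonal projection onto the sequences supported in $I_R=[-R,L-1+R]$. The
operator $S_R=P_RSP_R$, acting on the range of $P_R$, has its spectrum in
$[A,B]$. The finite section approximation to $\gamma_m$ is
\[
\gR=S_R^{-1}P_Rg_m .
\]
The position of $I$ is immaterial, since all windows can be translated together.
The setting of~\eqref{old} corresponds to $L=2s+1$ and $R=N-s$.

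We equip $\ltZ$ with the inner product $\langle x,y\rangle_S=\langle Sx,y\rangle$
and write $\|\cdot\|_S$ and $\dist_S$ for the corresponding norm and distance.
Then $\|x\|\le A^{-1/2}\|x\|_S$. The equation defining $\gR$ says that it is the
$S$-orthogonal projection of $\gamma_m$ onto the range of $P_R$.

Since $\langle x,\gamma_{m,j}\rangle_S=\langle x,g_{m,j}\rangle$, the sequences
$\gamma_{m,j}$ form a Parseval frame for this inner product. This has two
consequences. If $\Pi$ is an $S$-orthogonal projection of finite rank and $c$ is
a square summable array, then
\begin{equation}\label{parseval}
\sum_{m,j}\|\Pi\gamma_{m,j}\|_S^2=\operatorname{rank}\Pi,\qquad
\Bigl\|\sum_{m,j}c_{m,j}\gamma_{m,j}\Bigr\|_S\le\|c\| .
\end{equation}
In particular $\|\gamma_m\|_S\le1$. Next, evaluating the expansion
$\delta_l=\sum_{m,j}\langle\delta_l,\gamma_{m,j}\rangle g_{m,j}$ at $l$ and
summing over $l=0,\dots,a-1$ gives the familiar identity
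\begin{equation}\label{density}
\sum_m\|\gamma_m\|_S^2=\sum_m\langle g_m,\gamma_m\rangle=a .
\end{equation}

\subsection{Averaging over the shifts of a section}

The following estimate needs no assumption on the decay of the windows.

\begin{theorem}\label{average}
Let $\{g_{m,j}\}$ be a shift-invariant frame for $\ltZ$ with lower bound $A$.
Let $L\ge a$, $R\ge0$ and $k=\lfloor(L+R)/a\rfloor$. Then
\[
\sum_m\|\gamma_m-\gR\|_S^2\le\frac{L-a}{k}
+\frac1A\sum_m\sum_{l\notin I}
\min\Bigl\{1,\frac1k\Bigl\lceil\frac{\dist(l,I)}a\Bigr\rceil\Bigr\}|g_m(l)|^2 .
\]
In particular, if all windows are supported in $I$, then whatever the frame
bounds are,
\begin{equation}\label{free}
\sum_m\|\gamma_m-\gR\|_S^2\le\frac{L-a}{\lfloor(L+R)/a\rfloor}.
\end{equation}
\end{theorem}

\begin{proof}
Let $J=[L-a,ka-1]$. This interval has $ka-(L-a)>0$ elements. Let $P_J$ and $\Pi$
be the orthogonal and the $S$-orthogonal projection onto the sequences supported
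in $J$. For $0\le j<k$ we have $J-ja\subset[L-ka,ka-1]\subset I_R$. By
shift-invariance,
\[
\|\gamma_m-\gR\|_S^2\le\|\gamma_{m,j}-\Pi\gamma_{m,j}\|_S^2
=\|\gamma_m\|_S^2-\|\Pi\gamma_{m,j}\|_S^2 .
\]
Sum over $m$ and over $0\le j<k$. By~\eqref{parseval} and~\eqref{density},
\[
k\sum_m\|\gamma_m-\gR\|_S^2\le ka-|J|
+\sum_m\sum_{j\notin[0,k-1]}\|\Pi\gamma_{m,j}\|_S^2 .
\]
Here $ka-|J|=L-a$. Since $\Pi\gamma_{m,j}=(P_JSP_J)^{-1}P_Jg_{m,j}$, with the
inverse taken on the range of $P_J$, we have
$\|\Pi\gamma_{m,j}\|_S^2\le A^{-1}\|P_Jg_{m,j}\|^2$.

It remains to count, for given $l$, the indices $j\notin[0,k-1]$ with
$l+ja\in J$. There are at most $k$ of them, because $|J|\le ka$. An index
$j\le-1$ must satisfy $(-j-1)a\le l-L$, and an index $j\ge k$ must satisfy
$(j-k)a\le-l-1$. So there are none if $l\in I$, and at most
$\lceil\dist(l,I)/a\rceil$ otherwise.
\end{proof}

By dominated convergence the bound tends to zero as $R\to\infty$ for every
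shift-invariant frame. It is thus a quantitative form of the convergence
statement in~\cite[Theorem 3.5(i)]{Str99}. For a frame with
$|g_m(l)|\le c(1+|l|)^{-\alpha}$ and $1/2<\alpha<1$ it gives the error
$O(R^{1/2-\alpha})$, although such windows need not be summable.

The constant $1$ in~\eqref{free} cannot be lowered in general. Take $a\ge2$,
$L=2a$ and $R=(a-2)a$, so that the right-hand side is $1$. The windows
$g_0=\eta\delta_a$, $\eta>0$, and $g_i=\delta_{i-1}-\delta_{a+i}$, $1\le i<a$,
generate a Riesz basis. Put $v_i=(i+1)a+i$. If $x$ is supported in $I_R$, then
$x(v_{a-1})=0$, and hence
\[
\|\gamma_0-x\|_S^2\ge|1-\eta x(v_0)|^2+\sum_{i=1}^{a-1}|x(v_{i-1})-x(v_i)|^2
\ge\frac1{1+(a-1)\eta^2}.
\]
The last expression tends to $1$ as $\eta\to0$.

\section{Rate of convergence for finitely supported windows}

From now on $L>a$, and $\cF=\cF(a,L,A,B)$ denotes the class of shift-invariant
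frames with bounds $A,B$ and any finite number of windows, all supported in $I$.
We write
\begin{equation}\label{param}
L=ra+w,\quad r\ge1,\quad 1\le w\le a,\qquad b=ra,\qquad d=\frac{L-a}{r}.
\end{equation}
Then $w\le d\le a$, and $d=w$ if $a\mid L$ or $L\le2a$. With a section size
$R\ge0$ we associate
\begin{equation}\label{nnu}
n=\lfloor R/b\rfloor+1,\qquad \nu=\min\{n,\sk\}.
\end{equation}
Let $V_0=\{0\}$, and for $h\ge1$ let $V_h$ be the range of $P_{(h-1)b}$. Thus
$g_m\in V_1$, and $V_n$ is contained in the range of $P_R$. We put
$\epsilon_m(h)=\dist_S(\gamma_m,V_h)$.

We need three preparations: a Chebyshev step, a count of the most slowly
decaying modes of $S^{-1}$, and an extremal example. For $k\ge1$ define
polynomials $p_k$ and $Q_k$ by
\[
p_k(t)=1-tQ_k(t)=\frac1{\cosh k\theta}\,T_k\Bigl(\frac{A+B-2t}{B-A}\Bigr).
\]
By~\eqref{hyp} we have $p_k(0)=1$, so $Q_k$ is a polynomial of degree $k-1$.
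Moreover $|p_k|\le2q^k$ on $[A,B]$. The first lemma is the standard Chebyshev
estimate, together with a record of the supports.

\begin{lemma}\label{cheb}
For a frame in $\cF$ let $0\le h<n$, $x\in V_h$ and $f\in V_{h+1}$. Then
$y=x+Q_{n-h}(S)(f-Sx)$ belongs to $V_n$, and
\[
\|S^{-1}f-y\|_S\le2q^{n-h}\|S^{-1}f-x\|_S .
\]
\end{lemma}

\begin{proof}
Let $u\in V_k$, $k\ge1$. If $\langle u,g_{m,j}\rangle\ne0$, then
$|j|a\le L-1+(k-1)b$. Since $\lfloor(L-1)/a\rfloor=r$, this means $|j|\le kr$,
and then $g_{m,j}\in V_{k+1}$. Hence $SV_k\subset V_{k+1}$ for all $k\ge0$, which
shows that $y\in V_n$. The estimate follows from
$S^{-1}f-y=p_{n-h}(S)(S^{-1}f-x)$.
\end{proof}

For the second preparation we use the polyphase representation. Cut a sequence
$x$ into blocks $x^{[j]}=(x(ja),\dots,x(ja+a-1))^T\in\C^a$ and put
$\hat x(z)=\sum_jx^{[j]}z^j$. Then $S$ acts on $\hat x$ as multiplication by
\[
\Sigma(z)=\sum_m\hat g_m(z)\,\hat g_m(1/\bar z)^*=\sum_{|j|\le r}\Sigma_jz^j ,
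\]
and $A\,\Id\le\Sigma(z)\le B\,\Id$ for $|z|=1$. Only the first $w$ entries of
$g_m^{[r]}$ can be nonzero. Therefore
$\Sigma_{-r}=\sum_mg_m^{[0]}(g_m^{[r]})^*$ has rank at most $w$.

\begin{lemma}\label{zeros}
For a frame in $\cF$ the function $\det\Sigma(z)$ has no zeros in
$q^{1/r}<|z|\le1$. It has at most $rw$ zeros on $|z|=q^{1/r}$, counted with
multiplicity.
\end{lemma}

\begin{proof}
Put $X(z)=((A+B)\Id-2\Sigma(z))/(B-A)$ and
\[
\Delta(z,\zeta)=\det\bigl((1+\zeta^2z^{2r})\Id-2\zeta z^rX(z)\bigr).
\]
This is a polynomial in $z$ and $\zeta$. Let $U=\{0<|z|<1\}$. We claim that
$\Delta(z,\zeta)\neq0$ for $z\in U$ and $|\zeta|<1$. The matrix polynomial
$z^{rk}T_k(X(z))$ has norm at most one on the unit circle, and hence in the unit
disc. If $\Delta(z,\zeta)=0$ with $z\in U$, then $u=\zeta z^r\ne0$ and
$(u+u^{-1})/2$ is an eigenvalue of $X(z)$. It follows that
$|u^k+u^{-k}|\le2|z|^{-rk}$ for all $k$. This is impossible if $|u|<|z|^r$, which
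proves the claim.

Write $\Delta(z,\zeta)=\psi(\zeta)\Delta_1(z,\zeta)$ with polynomials $\psi$ and
$\Delta_1$, where $\psi$ has the largest possible degree. Since
\[
\Delta(0,\zeta)=\det\Bigl(\Id+\frac{4\zeta}{B-A}\Sigma_{-r}\Bigr)
\]
is a nonzero polynomial of degree at most $w$, we have $\deg\psi\le w$. By
maximality, $\Delta_1(\cdot,\zeta)$ does not vanish identically for any $\zeta$.
The claim and Hurwitz's theorem now show that $\Delta_1(z,\zeta)\ne0$ for all
$z\in U$ and $|\zeta|\le1$.

Finally, by~\eqref{hyp},
\[
\Delta(z,qz^{-r})=\det\Bigl(\frac{4q}{B-A}\Sigma(z)\Bigr).
\]
The claim excludes zeros with $q^{1/r}<|z|<1$, and the lower frame bound excludes
zeros with $|z|=1$. On $|z|=q^{1/r}$ the zeros and their multiplicities are those
of $\psi(qz^{-r})$, and there are at most $rw$ of them.
\end{proof}

\begin{corollary}\label{modes}
For each frame in $\cF$ there is a subspace $Z$ of codimension at most $2rw$ in
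the space of finitely supported sequences such that
$\dist_S(S^{-1}f,V_n)=o(q^n)$ as $n\to\infty$ for every $f\in Z$.
\end{corollary}

\begin{proof}
Let $\Sigma(z)^{-1}=\sum_j\Gamma_jz^j$ be the Laurent expansion in an annulus
containing the unit circle. The $\Gamma_j$ are the blocks of $S^{-1}$, and
$\Gamma_j=\Gamma_{-j}^*$. The operator $Q_k(S)$ has block bandwidth at most
$(k-1)r$, and $\|S^{-1}-Q_k(S)\|\le2q^k/A$. As in~\cite{DMS84}, this gives
$\|\Gamma_j\|=O(q^{|j|/r})$. Hence $\|\Sigma(z)^{-1}\|=O((|z|-q^{1/r})^{-1})$ as
$|z|\downarrow q^{1/r}$, and the poles $z_i$ of $\Sigma^{-1}$ on the circle
$|z|=q^{1/r}$ are simple.

The residue $C_i$ at $z_i$ satisfies $\Sigma(z_i)C_i=0$. Its rank is thus at most
$\dim\ker\Sigma(z_i)$, which is at most the multiplicity of $z_i$ as a zero of
$\det\Sigma$. By Lemma~\ref{zeros}, $\sum_i\operatorname{rank}C_i\le rw$. Moving
the contour in Cauchy's formula inwards past the $z_i$, we obtain
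$\Gamma_{-j}=\sum_iC_iz_i^{j-1}+O(\sigma^j)$ as $j\to\infty$, for some
$0<\sigma<q^{1/r}$. For finitely supported $f$ it follows that
\begin{align*}
(S^{-1}f)^{[-j]}&=\sum_iz_i^{j-1}C_i\hat f(z_i)+O(\sigma^j),\\
(S^{-1}f)^{[j]}&=\sum_i\bar z_i^{\,j-1}C_i^*\hat f(1/\bar z_i)+O(\sigma^j).
\end{align*}
Define $Z$ by the conditions $C_i\hat f(z_i)=C_i^*\hat f(1/\bar z_i)=0$ for all
$i$. For $f\in Z$, truncation of $S^{-1}f$ gives
$\dist_S(S^{-1}f,V_n)=O(\sigma^{rn})=o(q^n)$.
\end{proof}

In the extremal example $S$ is a direct sum of constant tridiagonal matrices and
a multiple of the identity. The task is to factor it so that one window carries
a large weight. We do this with the classical ground state representation of a
Jacobi matrix, see for instance~\cite{FSW08}. Put
\begin{equation}\label{tau}
\beta=\frac{B-A}4,\qquad
\tau=\tanh\frac{w\theta}2\ge\frac34\min\Bigl\{1,\frac w{\sk}\Bigr\}.
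\end{equation}
The inequality holds because $\theta/2\ge1/\sk$, the function $\tanh$ is concave
on $[0,\infty)$, and $\tanh1>3/4$.

\begin{proposition}\label{example}
Let $n_0\ge1$. Let $\rho(i)\in[0,w-1]$ be the residue of $i+n_0$ modulo $w$, and
put $v_i=ib+\rho(i)$, $i\in\Z$. There is a frame in $\cF$ with $a+1$ windows such
that $g_0=(AB)^{1/4}\sqrt\tau\,\delta_{v_0}$, the sequences supported on
$\{v_i\}$ form an invariant subspace of $S$, and
\begin{equation}\label{jacobi}
(Sx)(v_i)=\beta\bigl(2\cosh\theta\;x(v_i)-x(v_{i-1})-x(v_{i+1})\bigr).
\end{equation}
For this frame, whenever the number $n$ in~\eqref{nnu} is congruent to $n_0$
modulo $w$,
\begin{equation}\label{tail}
\|\gamma_0-P_R\gamma_0\|^2\ge\frac3{16A}\min\Bigl\{1,\frac w{\sk}\Bigr\}q^{2n}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\chi$ be the $w$-periodic sequence with $\chi_i=\cosh((i-w/2)\theta)$ for
$0\le i\le w$. Besides $g_0$ we take the windows
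\begin{align*}
g_{i+1}&=\sqrt\beta\Bigl(\sqrt{\chi_{i+1}/\chi_i}\;\delta_{\rho(i)}
-\sqrt{\chi_i/\chi_{i+1}}\;\delta_{b+\rho(i+1)}\Bigr),&&0\le i<w,\\
g_{i+1}&=\sqrt A\,\delta_i,&&w\le i<a .
\end{align*}
All of them are supported in $I$.

The set $C=\{v_i:i\in\Z\}$ has period $wb$, and one period meets each of the
residue classes $0,\dots,w-1$ modulo $a$ exactly once. Hence the sets $C+ja$,
$0\le j<wr$, partition the union of these classes. On the other classes $S$ is
multiplication by $A$. Each shift of $g_0,\dots,g_w$ is supported in a single set
$C+ja$. The shifts supported in $C$ are $(AB)^{1/4}\sqrt\tau\,\delta_{v_i}$ for
$i\in w\Z$, and
\[
\sqrt\beta\Bigl(\sqrt{\chi_{i+1}/\chi_i}\;\delta_{v_i}
-\sqrt{\chi_i/\chi_{i+1}}\;\delta_{v_{i+1}}\Bigr),\qquad i\in\Z .
\]
So $S$ is tridiagonal on $C$, with off-diagonal entries $-\beta$ and diagonal
entries
\[
\beta\,\frac{\chi_{i-1}+\chi_{i+1}}{\chi_i}+\sqrt{AB}\,\tau\,1_{w\Z}(i).
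\]
The quotient equals $2\cosh\theta$ for $i\notin w\Z$, and
$2\cosh\theta-2\tau\sinh\theta$ for $i\in w\Z$. As $2\beta\sinh\theta=\sqrt{AB}$,
we obtain~\eqref{jacobi}. The symbol $2\beta(\cosh\theta-\cos\omega)$ of this
matrix has range $[A,B]$, and $S$ acts in the same way on every $C+ja$. Thus the
frame belongs to $\cF$.

The inverse of the matrix in~\eqref{jacobi} has entries
$q^{|i-i'|}/(2\beta\sinh\theta)$. Hence
$\gamma_0(v_i)=(AB)^{-1/4}\sqrt\tau\,q^{|i|}$. The sequence $v_i$ is increasing,
and $v_{-n}=-nb<-R$ if $n\equiv n_0$. Summing over $i\le-n$ and
using~\eqref{hyp}, we find
\[
\|\gamma_0-P_R\gamma_0\|^2\ge\frac{\tau q^{2n}}{\sqrt{AB}\,(1-q^2)}
\ge\frac{\tau q^{2n}}{4A}.
\]
Now~\eqref{tail} follows from~\eqref{tau}.
\end{proof}

We can now state the main result. Note that $\|\gamma_0-P_R\gamma_0\|$ is a lower
bound for the error of every approximation to $\gamma_0$ supported in $I_R$, and
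in particular for that of the finite section method.

\begin{theorem}\label{main}
Let $L>a$ and $0<A<B$, and let $w,d,n,\nu$ be as in~\eqref{param}
and~\eqref{nnu}.
\begin{itemize}
\item[(i)] For every frame in $\cF(a,L,A,B)$, every $R\ge0$ and every $m$,
\[
\|\gamma_m-\gR\|\le\frac8{\sqrt A}\min\Bigl\{1,\sqrt{\frac d\nu}\Bigr\}q^n .
\]
\item[(ii)] For every $R\ge0$ there is a frame in $\cF(a,L,A,B)$ with $a+1$
windows such that
\[
\|\gamma_0-P_R\gamma_0\|\ge\frac1{8\sqrt A}
\min\Bigl\{1,\sqrt{\frac w\nu}\Bigr\}q^n .
\]
\item[(iii)] Put $K=\min\{A^{-1/2},\sqrt w\,(AB)^{-1/4}\}$. For every frame in
$\cF(a,L,A,B)$ and every $m$,
\[
\limsup_{R\to\infty}q^{-n}\|\gamma_m-\gR\|\le16K ,
\]
and there is a frame in this class with
\[
\limsup_{R\to\infty}q^{-n}\|\gamma_0-P_R\gamma_0\|\ge\frac{\sqrt3}4K .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We first record two facts. Since $L+(h-1)b\ge hra$, the estimate~\eqref{free}
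with $R=(h-1)b$ gives
\begin{equation}\label{start}
\sum_m\epsilon_m(h)^2\le\frac dh,\qquad h\ge1 .
\end{equation}
Moreover,
\begin{equation}\label{cheap}
q^{-\lceil t/4\rceil}\le2\qquad\text{if }16<t\le\sk .
\end{equation}
Indeed, $\theta\le2/(\sk-1)$, so
$\lceil t/4\rceil\theta\le(\sk+4)/(2\sk-2)\le2/3<\log2$.

(i) Choose $h=0$ if $\nu\le16d$, and $h=\lceil\nu/4\rceil$ otherwise. In both
cases $h<n$. Let $x_m$ be the $S$-orthogonal projection of $\gamma_m$ onto $V_h$
and put
\begin{equation}\label{ym}
y_m=x_m+Q_{n-h}(S)(g_m-Sx_m).
\end{equation}
By Lemma~\ref{cheb}, $y_m\in V_n$ and
\begin{equation}\label{key}
\|\gamma_m-y_m\|_S\le2q^{n-h}\epsilon_m(h)\le8\min\{1,\sqrt{d/\nu}\}\,q^n .
\end{equation}
In the first case the last step uses $\epsilon_m(0)\le1$. In the second case it
uses $\epsilon_m(h)\le2\sqrt{d/\nu}$ and $q^{-h}\le2$, which come
from~\eqref{start} and~\eqref{cheap}. Statement (i) follows, because
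\begin{equation}\label{cea}
\sqrt A\,\|\gamma_m-\gR\|\le\|\gamma_m-\gR\|_S\le\epsilon_m(n)
\le\|\gamma_m-y_m\|_S .
\end{equation}

(ii) If $\sk\le3n$, then $\sk\le3\nu$, and the assertion follows
from~\eqref{tail} with $n_0=n$. If $\sk>3n$, then $\nu=n$, and we apply
Proposition~\ref{example} with $n_0=n$ and with $9n^2A<B$ in place of $B$. The
resulting frame still belongs to $\cF(a,L,A,B)$. By convexity,
$n\operatorname{artanh}(1/(3n))\le\operatorname{artanh}(1/3)$, that is,
$((3n-1)/(3n+1))^n\ge1/2$. Hence~\eqref{tail} gives
\[
\|\gamma_0-P_R\gamma_0\|^2\ge\frac3{64A}\min\Bigl\{1,\frac w{3n}\Bigr\}
\ge\frac1{64A}\min\Bigl\{1,\frac w\nu\Bigr\},
\]
which implies the assertion since $q<1$.

(iii) The lower bound is~\eqref{tail}. Lemma~\ref{cheb} with $h=0$ gives
$\epsilon_m(n)\le2q^n$. By~\eqref{cea} this proves the upper bound if
$\sk\le16w$. So let $\sk>16w$, and put $h=\lceil\sk/4\rceil$.

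Let $H$ be the finite-dimensional Euclidean space of arrays $c=(c_{m,j})$ with
$|j|\le hr$. For $c\in H$ put $f_c=\sum c_{m,j}g_{m,j}\in V_{h+1}$, and let
$E_nc$ be the component of $S^{-1}f_c$ that is $S$-orthogonal to $V_n$.
Lemma~\ref{cheb} with $x=0$ and~\eqref{parseval} show that
\[
\|E_nc\|_S\le2q^{n-h}\|c\|,\qquad n>h .
\]
By Corollary~\ref{modes}, $\|E_nc\|_S=o(q^n)$ for all $c$ in a fixed subspace of
$H$ of codimension at most $2rw$. We compute the Hilbert--Schmidt norm of $E_n$
once in the standard basis of $H$ and once in an orthonormal basis adapted to
this subspace. This gives
\[
\sum_{|j|\le hr}\sum_m\dist_S(\gamma_{m,j},V_n)^2\le8rw\,q^{2(n-h)}+o(q^{2n}).
\]
For $|j|\le hr$ the shift of $V_n$ by $-ja$ lies in $V_{n+h}$, so
$\dist_S(\gamma_{m,j},V_n)\ge\epsilon_m(n+h)$. There are more than $2hr$ such
indices $j$. Using~\eqref{cheap}, we conclude that
\[
\limsup_{n\to\infty}q^{-2(n+h)}\epsilon_m(n+h)^2\le\frac{4w}h\,q^{-4h}
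\le\frac{256\,w}{\sk}.
\]
Together with~\eqref{cea} this completes the proof.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item[(i)] If $a\mid L$ or $L\le2a$, then $d=w$, and parts (i) and (ii) differ
only by the factor $64$. In general they differ by at most
$64\sqrt{d/w}\le64\sqrt a$. Part (iii) shows that $w$ is the correct parameter
as $R\to\infty$ for a fixed frame. We do not know the exact order at finite $R$
when $r\ge2$ and $w$ is much smaller than $a$.

\item[(ii)] For $L=2s+1$ the optimal rate per sample is $q^{1/b}$ with
$b=a\lfloor2s/a\rfloor$. It agrees with the rate $\lambda$ in~\eqref{old} if
$a\mid2s$, and it is strictly faster otherwise.

\item[(iii)] We have not assumed $\|g_m\|=1$. This normalization does not improve
the order in $\kappa$. For $a=1$ take $g_0=\delta_0$ and $M-1\ge1$ copies of
$(\delta_0-\delta_r)/\sqrt2$. Then $A=1$, $B=2M-1$ and
$\gamma_0(ir)=q^{|i|}/\sk$, so that
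$\|\gamma_0-P_R\gamma_0\|\ge\frac12\kappa^{-1/4}q^n$.

\item[(iv)] Take $h=0$ for $\nu\le16$ and $h=\lceil\nu/4\rceil$ otherwise. With
\eqref{density} and~\eqref{start}, the proof of (i) then gives
$\sum_m\|\gamma_m-\gR\|^2\le64a\,q^{2n}/(A\nu)$. For a Gabor frame in $\cF$,
where $g_m(l)=e^{2\pi\mathrm iml/M}g_0(l)$, all terms of this sum are equal,
because the modulations commute with $S$ and $P_R$. The error of the dual Gabor
window is therefore at most $8\sqrt{a/(MA\nu)}\;q^n$.
\end{itemize}

\section{Canonical tight windows}

The shifts of $\phi_m=S^{-1/2}g_m$ form a tight frame, and the finite section
approximation to $\phi_m$ is $\phi_m^{(R)}=S_R^{-1/2}g_m$. Exponential
convergence with unspecified constants is stated in~\cite[Theorem 4.1]{Str99}.
We obtain explicit bounds by integrating Theorem~\ref{main} over resolvents, a
standard device for functions of band matrices~\cite{BS15}. For $n\ge\sk$ the
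upper and lower bounds below have the same order if $a\mid L$ or $L\le2a$.

\begin{theorem}\label{tight}
Let $w,d,n$ be as in~\eqref{param} and~\eqref{nnu}. If $n\ge\sk$, then every
frame in $\cF$ satisfies
\begin{equation}\label{tightup}
\|\phi_m-\phi_m^{(R)}\|\le9\sqrt{\frac{\min\{d,\sk\}}n}\;q^n ,
\end{equation}
and there is a frame in $\cF$ with
\begin{equation}\label{tightlow}
\|\phi_0-P_R\phi_0\|\ge\frac16\sqrt{\frac{\min\{w,\sk\}}n}\;q^n .
\end{equation}
If $2\le n<\sk$, then every frame in $\cF$ satisfies
\[
\|\phi_m-\phi_m^{(R)}\|\le(9+6\log\kappa)\sqrt{d/n}\;q^n .
\]
\end{theorem}

\begin{proof}
Adjoining the windows $t\delta_0,\dots,t\delta_{a-1}$ gives a frame in
$\cF(a,L,A+t^2,B+t^2)$ with frame operator $S+t^2\Id$. Denote its parameters by
$\kappa_t$, $q_t=e^{-u}$ and $\nu_t$. From
$x^{-1/2}=\frac2\pi\int_0^\infty(x+t^2)^{-1}\dd t$ and Theorem~\ref{main}(i) we
get
\begin{equation}\label{integral}
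\|\phi_m-\phi_m^{(R)}\|\le\frac{16}\pi\int_0^\infty
\min\Bigl\{1,\sqrt{\frac d{\nu_t}}\Bigr\}\,q_t^n\,\frac{\dd t}{\sqrt{A+t^2}} .
\end{equation}
We substitute $\xi=u-\theta\ge0$. Since $\sqrt{\kappa_t}=\coth(u/2)$, we have
\[
A+t^2=(B-A)\sinh^2\frac u2,\qquad
t^2=(B-A)\sinh\frac\xi2\,\sinh\Bigl(\theta+\frac\xi2\Bigr).
\]
The function $\log\cosh$ is convex, and $\theta+\xi/2\ge u/2$. Therefore
\[
\frac{\dd t}{\sqrt{A+t^2}}
=\frac{\cosh(u/2)\dd\xi}{2\sqrt{\sinh(\xi/2)\sinh(\theta+\xi/2)}}
\le\frac12\sqrt{\coth\frac\xi2\,\coth\frac u2}\dd\xi .
\]
Where $\sqrt{\kappa_t}\le n$ we have $\nu_t=\coth(u/2)\le\sk$. As
$\coth(\xi/2)\le1+2/\xi$, these values of $t$ contribute to~\eqref{integral} at
most
\[
\frac8\pi\sqrt{\min\{d,\sk\}}\;q^n\int_0^\infty\bigl(1+\sqrt{2/\xi}\bigr)
e^{-n\xi}\dd\xi
\le\frac{8(1+\sqrt{2\pi})}\pi\sqrt{\frac{\min\{d,\sk\}}n}\;q^n .
\]
The numerical factor is less than $9$. For $n\ge\sk$ there are no other values of
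$t$, and~\eqref{tightup} follows. For $2\le n<\sk$ the other values satisfy
$\kappa_t>4$, hence $t^2<B/3$, and they have $\nu_t=n$ and $q_t\le q$. Since
$\kappa>4$, they contribute at most
\[
\frac{16}\pi\sqrt{d/n}\;q^n\operatorname{arsinh}\sqrt{\kappa/3}
\le6\log\kappa\,\sqrt{d/n}\;q^n .
\]

For~\eqref{tightlow} take the frame of Proposition~\ref{example} with $n_0=n$.
The symbol of~\eqref{jacobi} is $\beta q^{-1}|1-qe^{\mathrm i\omega}|^2$, and
$\sqrt{AB}\,q/\beta=1-q^2$. Write $(1-z)^{-1/2}=\sum_{l\ge0}c_lz^l$. Then
$c_l=\binom{2l}l4^{-l}\ge1/(2\sqrt l)$ for $l\ge1$, and
\[
\phi_0(v_{-i})=\sqrt\tau\,q^i\sum_{l\ge0}\sqrt{1-q^2}\,c_lq^{2l}\;c_{l+i},
\qquad i\ge1 .
\]
The numbers $\sqrt{1-q^2}\,c_lq^{2l}$ form a probability distribution with mean
$\mu/2$, where $\mu=q^2/(1-q^2)\le\sk/4\le n/4$. By Jensen's inequality,
$\phi_0(v_{-i})\ge\frac12\sqrt\tau\,q^i(i+\mu/2)^{-1/2}$. Applying Jensen's
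inequality once more, to the distribution $(1-q^2)q^{2l}$ with mean $\mu$, we get
\[
\sum_{i\ge n}\phi_0(v_{-i})^2\ge\frac{\tau q^{2n}}{4(1-q^2)(n+3\mu/2)}
\ge\frac3{88}\,\frac{\min\{w,\sk\}}n\,q^{2n},
\]
by~\eqref{hyp} and~\eqref{tau}. The points $v_{-i}$ with $i\ge n$ lie outside
$I_R$, and $3/88>1/36$.
\end{proof}

\section{Rate of convergence in the periodic model}

Let $D\supset I_R$ be an interval whose length $|D|$ is a multiple of $a$. For a
finitely supported sequence $x$ let $\tilde x\in\C^D$ be its periodization,
$\tilde x(l)=\sum_kx(l+k|D|)$. We regard elements of $\C^D$ as sequences that
vanish outside $D$. Thus $\tilde x=x$ if $x$ is supported in $D$.

The periodic model is the system $\tilde g_{m,j}$, $0\le j<|D|/a$. Its frame
operator $\tilde S$ satisfies $\tilde S\tilde x=\widetilde{Sx}$. It is block
circulant and unitarily equivalent to the direct sum of the matrices $\Sigma(z)$
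with $z^{|D|/a}=1$. Hence it has the frame bounds $A,B$, a fact well known for
Gabor systems~\cite{Jan97}. The periodic dual windows are
$\gper=\tilde S^{-1}g_m$. In~\cite[Theorem 5.1]{Str99} their error on the section
is bounded by three times~\eqref{old}. The next theorem shows that the improved
estimate carries over as well.

\begin{theorem}\label{periodic}
Let $d,n,\nu$ be as in~\eqref{param} and~\eqref{nnu}, and let $D\supset I_R$ be
an interval whose length is a multiple of $a$. For every frame in $\cF$ and
every $m$,
\[
\|\gamma_m-\gper\|\le\frac{16}{\sqrt A}\min\Bigl\{1,\sqrt{\frac d\nu}\Bigr\}q^n .
\]
If $D=I_R$, then the lower bound in Theorem~\ref{main}(ii) also holds for
$\|\gamma_0-\gamma_0^{\mathrm{per}}\|$.
\end{theorem}

\begin{proof}
Take $h$, $x_m$ and $y_m$ from the proof of Theorem~\ref{main}(i). The sequences
$g_m$, $x_m$, $Sx_m$ and $y_m$ lie in $V_n$, so they are supported in $D$.
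Periodizing~\eqref{ym} gives $y_m=x_m+Q_{n-h}(\tilde S)(g_m-\tilde Sx_m)$, and
therefore
\[
\|\gper-y_m\|_{\tilde S}\le2q^{n-h}\|\gper-x_m\|_{\tilde S}.
\]
If $h=0$, the last norm is at most one, because~\eqref{parseval} holds for every
frame. If $h\ge1$, we use $\tilde Sx_m=Sx_m$ to write
\[
\|\gper-x_m\|_{\tilde S}^2=\|\gper\|_{\tilde S}^2
-2\operatorname{Re}\langle g_m,x_m\rangle+\langle Sx_m,x_m\rangle .
\]
The same formula holds with $\gamma_m$ and $S$ in place of $\gper$ and
$\tilde S$. The identity~\eqref{density} is valid in both models, with the same
proof. Summing over $m$ we obtain
\[
\sum_m\|\gper-x_m\|_{\tilde S}^2=\sum_m\epsilon_m(h)^2\le\frac dh .
\]
In both cases $\|\gper-y_m\|_{\tilde S}$ thus obeys the final bound
in~\eqref{key}. The upper estimate follows from
\[
\sqrt A\,\|\gamma_m-\gper\|\le\|\gamma_m-y_m\|_S+\|\gper-y_m\|_{\tilde S}.
\]
If $D=I_R$, then $\gamma_0^{\mathrm{per}}$ is supported in $I_R$, which gives the
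last assertion.
\end{proof}

In particular, if $a\mid L$ and $a\mid2R$, then the periodic model on $I_R$, the
finite section method and the best approximation supported in $I_R$ all have a
worst-case error of the order~\eqref{new}.

\end{document}
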